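\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\def\real{\mathbb{R}}
\def\bs{\boldsymbol}
\def\mc{\mathcal}
\def\etal{\emph{et al.}}
\def\eps{\varepsilon}
\newcommand\bit[1]{\textit{\textbf{#1}}}
\newcommand\oprocend{\hfill$\square$}
\newcommand\avg[1]{\langle #1\rangle}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}

\title{The Width of the Unanimity Window in\\ Bio-inspired Collective Decision-Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The opinion dynamics of Franci, Srivastava and Leonard pass through a pitchfork at social effort $u=1$. On every strongly connected balanced network they then reach a unanimous decision from almost every initial state, provided $u-1$ is small enough. We ask how small. Over unweighted networks of this kind with $N$ agents, directed or not, and for every smooth odd sigmoid with a nonzero cubic term, the guarantee holds up to $u=1+(81+o(1))/N^3$ and no further. Additional equilibria can appear earlier, at $1+(54+o(1))/N^3$. We also show that on directed networks the eigenvalue gap alone guarantees nothing. For every $\eps>0$ we construct weighted balanced networks with exactly the degrees and the eigenvalues of a complete graph that have arbitrarily many stable states of disagreement at every $u\ge1+\eps$. The complete graph itself has none at any $u$.
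\end{abstract}

\section{Introduction}

A honeybee swarm facing two equally good nest sites breaks the deadlock by social signaling and commits as a whole to one of them~\cite{Seeley}. Network models that reproduce this behavior are attractive as designs for distributed decision-making. To use such a design one must know the range of signaling strengths over which the group acts as a whole, because strong signaling can also hold opposing factions in place.

Franci, Srivastava and Leonard~\cite{FSL} introduced an agent-level model in which the signaling strength is a scalar social effort $u$. They proved that on a strongly connected balanced network the deadlock state undergoes a pitchfork bifurcation at $u=1$. For $u-1>0$ sufficiently small there are exactly three equilibria, and almost all trajectories converge to one of two unanimous decisions~\cite[Theorem~1(iii)]{FSL}. Their argument gives no estimate of this window. In this paper we determine how narrow it can be.

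Gray~\etal~\cite[Corollary~2]{Gray} showed that on the complete graph the window is unbounded. For undirected networks, Fontan and Altafini~\cite{FA} proved that equilibria of mixed sign require $u\lambda>1$, where $\lambda$ is the second largest eigenvalue of the normalized adjacency matrix. They also showed that such equilibria bifurcate from the origin at $u=1/\lambda$ when $\lambda$ is positive and simple, and they observed stable ones numerically. Couthures~\etal~\cite{Couthures} obtained the corresponding sharp condition for general monotone Lipschitz interactions. These thresholds concern the existence of further equilibria. Unanimity from almost every initial state is lost only when further \emph{stable} equilibria appear.

Two results from spectral graph theory are close to ours. Aksoy~\etal~\cite{ACTT} proved that the least value of $1-\lambda$ over connected simple undirected graphs is $(54+o(1))/N^3$, attained asymptotically by a barbell. Mehta and Schulman~\cite{MS} constructed doubly stochastic matrices with small edge expansion whose nontrivial eigenvalues all vanish. Small edge expansion means that the members of some set give little weight to outsiders on average. To sustain factions we will ask this of every agent.

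We make two main contributions. First, we show that the eigenvalue criterion of~\cite{FA} has no analogue on the balanced directed networks of~\cite{FSL} (Theorem~\ref{thm:spectrum}). A weighted network can share its degrees and all its eigenvalues with a complete graph, and still split into any prescribed number of nearly equal factions that decide independently at every $u\ge1+\eps$.

Second, we find the worst-case window over unweighted balanced networks, with sharp constants (Theorem~\ref{thm:size}). Its width is asymptotic to $54/N^3$ for the count of equilibria and to $81/N^3$ for almost global unanimity. For undirected graphs the constant $54$ is essentially a combination of~\cite{FA} and~\cite{ACTT}. What we add is the constant $81$ and the validity of both constants for directed networks. The key step is a sharp necessary condition for stable disagreement (Proposition~\ref{prop:stable}).

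The model is set out in \S\ref{sec:model}, and \S\ref{sec:review} recalls what we need from monotone systems. The two theorems are proved in \S\ref{sec:spectrum} and \S\ref{sec:size}, which can be read independently. Open questions are collected in \S\ref{sec:conclusions}.

\section{The opinion dynamics and their unanimity window}\label{sec:model}

A \emph{network} on $N\ge2$ agents is an irreducible nonnegative matrix $A=(a_{ij})$ with zero diagonal that is \emph{balanced}: $d_i:=\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$. It is \emph{unweighted} if all $a_{ij}\in\{0,1\}$. We write $D={\rm diag}(d_i)$, $L=D-A$ and $P=D^{-1}A$. The all-ones vector is $\bs1$, and the $n\times n$ all-ones matrix is $J_n$. Inequalities between vectors, and scalar functions of vectors, are taken entrywise.

A \emph{sigmoid} is a smooth, odd, bounded function $S:\real\to\real$ with
\[
S'>0,\qquad S'(0)=1,\qquad S''<0\text{ on }(0,\infty),\qquad \kappa:=-S'''(0)/6>0 .
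\]
The conditions on higher derivatives listed in~\cite{FSL} are not needed here. We fix a sigmoid throughout. The uninformed opinion dynamics of~\cite{FSL} are
\begin{equation}\label{eq:dyn}
\dot{\bs x}=\bs F(\bs x):=-D\bs x+uA\,S(\bs x).
\end{equation}

For $\beta>1$ let $y(\beta)$ be the positive root of $y=\beta S(y)$. It increases with $\beta$ and tends to $0$ as $\beta\downarrow1$. A \emph{consensus} is a multiple of $\bs1$. For $u>1$ the consensus equilibria of~\eqref{eq:dyn} are $\bs0$ and $\pm y(u)\bs1$. We study two conclusions of~\cite[Theorem~1(iii)]{FSL}:
\begin{itemize}
\item[(P1)] the only equilibria are $\bs0$ and $\pm y(u)\bs1$;
\item[(P2)] Lebesgue-almost every trajectory converges to $y(u)\bs1$ or to $-y(u)\bs1$.
\end{itemize}
For $k=1,2$, let $u_k(A)$ be the infimum of the efforts $u>1$ at which (P$k$) fails, with $\inf\emptyset=\infty$. We call $(1,u_2(A))$ the \emph{unanimity window}.

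For $\bs f\in\real^N$ put $\avg{\bs f}=\sum_id_if_i/\sum_id_i$. Variances and covariances refer to this average. Balance gives $\avg{P\bs f}=\avg{\bs f}$ and $\bs f^TL\bs f=\frac12\sum_{i,j}a_{ij}(f_i-f_j)^2$. The \emph{connectivity} of the network is
\begin{equation}\label{eq:gamma}
\gamma=\min_{\bs f\notin{\rm span}\,\bs1}\ \frac{\bs f^TL\bs f}{\sum_id_i(f_i-\avg{\bs f})^2}>0,
\end{equation}
and we set $\lambda=1-\gamma$. Thus $\lambda$ is the second largest eigenvalue of $D^{-1}(A+A^T)/2$, and ${\rm Cov}(\bs f,P\bs f)\le\lambda\,{\rm Var}(\bs f)$ for all $\bs f$. On a directed network $\lambda$ need not be an eigenvalue of $P$.

\section{A review of cooperative systems}\label{sec:review}

The Jacobian $-D+uA\,{\rm diag}(S'(\bs x))$ of~\eqref{eq:dyn} is irreducible and has nonnegative off-diagonal entries. Since $S$ is bounded, all trajectories enter a fixed bounded set. We call an equilibrium \emph{weakly stable} if its Jacobian has no eigenvalue with positive real part. We use three known facts.

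\smallskip\noindent\bit{Invariant boxes} \cite[Chapter~3]{Smith}. If $\underline{\bs x}\le\overline{\bs x}$ and $\bs F(\underline{\bs x})\ge\bs0\ge\bs F(\overline{\bs x})$, then the box $\{\underline{\bs x}\le\bs x\le\overline{\bs x}\}$ is forward invariant and contains an equilibrium.

\smallskip\noindent\bit{Almost sure convergence} \cite{EHS}. Suppose a smooth vector field on $\real^N$ has bounded forward orbits, and its Jacobian is everywhere irreducible with nonnegative off-diagonal entries. Then almost every trajectory converges to a weakly stable equilibrium.

\smallskip\noindent\bit{The Friedland--Karlin inequality} \cite{FK}. Every weakly stable equilibrium of~\eqref{eq:dyn} satisfies
\begin{equation}\label{eq:FK}
\log u\le\avg{-\log S'(\bs x)} .
\end{equation}
To see this, let $\bs v>\bs0$ be the Perron vector of the Jacobian. Weak stability gives $v_i\ge u\sum_jP_{ij}S'(x_j)v_j$. By Jensen's inequality, $\log v_i\ge\log u+\sum_jP_{ij}(\log S'(x_j)+\log v_j)$. Averaging over $i$ cancels the terms in $\log\bs v$.

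\smallskip
By~\eqref{eq:FK}, the origin is not weakly stable when $u>1$. Hence \emph{if \emph{(P2)} fails, then some weakly stable equilibrium is not a consensus.} In particular $u_1(A)\le u_2(A)$.

\section{Analysis of networks with the spectrum of the complete graph}\label{sec:spectrum}

On an undirected network whose eigenvalues other than the Perron root are nonpositive, (P1) and (P2) hold for all $u>1$; see~\cite{FA} or Proposition~\ref{prop:stable}(i) below. The next theorem shows that directed networks with this property can have an arbitrarily narrow window.

\begin{theorem}[\bit{Factions with a complete-graph spectrum}]\label{thm:spectrum}
For every integer $q\ge2$ and every $\eps\in(0,1)$ there are an $N$, a network $A$ on $N$ agents, and a partition of the agents into factions $V_1,\dots,V_q$ with the following properties:
\begin{enumerate}
\item all $d_i$ equal $N-1$, and $A$ has the characteristic polynomial $(z-N+1)(z+1)^{N-1}$ of the complete graph;
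\item each faction contains at least a fraction $(1-\eps)/q$ of the agents;
\item for every $u\ge1+\eps$ and every $\bs\omega\in\{-1,1\}^q$, the dynamics~\eqref{eq:dyn} have an exponentially stable equilibrium with $(1-\eps)y(u)\le\omega_lx_i\le y(u)$ for all $l$ and all $i\in V_l$.
\end{enumerate}
Properties \emph{(ii)} and \emph{(iii)} can also be achieved by an unweighted network with equal degrees whose eigenvalues other than the Perron root are real and nonpositive.
\end{theorem}

By (i), the Jacobian at any consensus has the same eigenvalues as it has on the complete graph, for every $u$. So the three branches of the pitchfork undergo no further local bifurcation. The $2^q-2$ stable states of disagreement in (iii) cannot be detected from the eigenvalues along these branches.

Define the \emph{leak} of a partition as the largest fraction of its degree that any agent assigns to agents outside its own faction. We first show that a small leak implies (iii). We then build a stochastic matrix with small leak whose nontrivial eigenvalues vanish, and convert it into a network. Enlarging a nonnegative matrix while controlling its nonzero spectrum is in the spirit of Boyle and Handelman~\cite{BH}, but the construction below is explicit and does not use their results.

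\subsection{A small leak sustains factions}

We claim that there is $\delta_0>0$, depending only on $S$ and $\eps$, such that (iii) holds whenever the leak is at most $\delta_0$. Write $y=y(u)$, so that $u=y/S(y)$ and $y\ge y_0:=y(1+\eps)$.

Strict concavity gives $yS'(y)<S(y)$. Also $zS'(z)\le2(S(z)-S(z/2))\to0$ as $z\to\infty$. Using the second fact for large $y$ and continuity on the remaining compact range, we can fix $\theta\in(1-\eps,1)$ with
\begin{equation}\label{eq:theta}
yS'(\theta y)<S(y)\qquad\text{for all }y\ge y_0 .
\end{equation}
The ratio $S(\theta y)/S(y)$ is continuous, exceeds $\theta$, and tends to $1$ as $y\to\infty$. So there is $\delta_0>0$ such that it is at least $\theta+2\delta_0$ for all $y\ge y_0$.

Consider the box given by $\theta y\le\omega_lx_i\le y$ for $i\in V_l$. At its lower corner, an agent with $x_i=-y$ has $F_i/d_i\ge y-uS(y)=0$. An agent with $x_i=\theta y$ has
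\[
F_i/d_i\ge-\theta y+u\big(S(\theta y)-2\delta_0S(y)\big)\ge0 .
\]
The upper corner is symmetric, so the box contains an equilibrium. There $uS'(x_j)<1$ for all $j$, by~\eqref{eq:theta}. The Jacobian is therefore strictly diagonally dominant with negative diagonal, and the claim follows.

For the rest of the section, fix a rational $\delta>0$ with $3\delta\le\eps$ and $8\delta\le\delta_0$.

\subsection{Construction of the network}

\subsubsection*{\bit{Cancelling the eigenvalues of a ring}}

Each faction is modeled on a long, slightly damped directed ring. We cancel the eigenvalues of the ring by coupling it very weakly to an undamped directed line.

Let $r=1-\delta^2$. Take $k\ge3$ odd and so large that
\begin{equation}\label{eq:tau}
\tau:=r^{(k-1)/2}<\frac{\delta^2}{qk+1}.
\end{equation}
Let $T$ be the $k\times k$ block matrix whose only nonzero $2\times2$ blocks are
\[
T_{j,j+1}=\begin{pmatrix}r&0\\0&1\end{pmatrix}\quad(1\le j<k),\qquad
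T_{k,1}=r\begin{pmatrix}1&\tau\\-\tau&-\tau^2\end{pmatrix}.
\]
The first coordinates of the $k$ blocks form the \emph{ring}, and the second coordinates form the \emph{line}. The product
\[
T_{1,2}\cdots T_{k-1,k}T_{k,1}=r\begin{pmatrix}\tau^2&\tau^3\\-\tau&-\tau^2\end{pmatrix}
\]
has zero trace and zero determinant. The matrix $T^k$ is block diagonal, and its blocks are cyclic rearrangements of this product. Hence $T$ is nilpotent. Its entries are at least $-\tau$, and its row sums are at most $1$ because $r(1+\tau)\le1$.

Take $q$ copies of $T$ and one more node, the \emph{hub}, and set
\[
Q_0=\begin{pmatrix}I_q\otimes T&\bs b\\ \bs0^T&1\end{pmatrix},\qquad Q=(1-\delta)Q_0+\delta\,\bs1\bs v^T .
\]
Here $\bs b\ge\bs0$ makes all row sums of $Q_0$ equal to $1$. The probability vector $\bs v$ gives mass $(1-\delta)/(qk)$ to each of the $qk$ ring nodes and mass $\delta/(qk+1)$ to each of the other $qk+1$ nodes.

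By~\eqref{eq:tau}, $Q$ is a stochastic matrix with positive rational entries. The eigenvalues of $Q_0$ are $1,0,\dots,0$. On the quotient by ${\rm span}\,\bs1$, the matrix $Q$ acts as $(1-\delta)Q_0$. So the eigenvalues of $Q$ are also $1,0,\dots,0$.

Let faction $l$ be the $l$-th ring, and add all the lines and the hub to faction $1$. Every row of $Q_0$ has an entry of size at least $r$ within its own faction: a ring node points to the next ring node, a line node points to the next line node or to the hub, and the hub points to itself. Thus the leak of $Q$ is at most $1-(1-\delta)r\le\delta+\delta^2\le2\delta$.

Let $\bs\pi$ be the stationary distribution of $Q$, which is positive and rational. Let $\varpi$ be the mass that it gives to any one ring. Summing $\bs\pi^T=\bs\pi^TQ$ over that ring gives $\varpi\ge(1-\delta)r\varpi+\delta(1-\delta)/q-\tau$. Since $\tau\le\delta^2/q$,
\begin{equation}\label{eq:mass}
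\varpi\ge\frac{1-2\delta}{q(1+\delta)}\ge\frac{1-\eps}{q}.
\end{equation}

\subsubsection*{\bit{Equalizing the degrees}}

Choose $n$ so that all $n\pi_i$ are integers, and replace node $i$ by $n\pi_i$ copies in the same faction. If $\alpha$ is a copy of $i$ and $\alpha'$ is a copy of $j$, put $W_{\alpha\alpha'}=Q_{ij}/\pi_j$. Then $W$ is a positive $n\times n$ matrix with the same leak as $Q$, and all its row and column sums equal $n$. Its factions satisfy (ii), by~\eqref{eq:mass}.

Let $U$ be the $0/1$ matrix recording which node each copy comes from. Then $W=UQ\,{\rm diag}(\bs\pi)^{-1}U^T$ and $U^TU=n\,{\rm diag}(\bs\pi)$. So $W$ has the same nonzero eigenvalues as $nQ$, and its spectrum is $n,0,\dots,0$. In particular, the numbers $e_\alpha=1-W_{\alpha\alpha}$ sum to zero.

\subsubsection*{\bit{Removing the diagonal}}

If all $e_\alpha$ were zero, $W-I$ would be the required network. We correct the diagonal by adding a nilpotent matrix with very small off-diagonal entries.

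Let $p=4^s$ be so large that $\max_\alpha|e_\alpha|/p$ is less than every entry of $W$. Let $H$ be the $s$-fold Kronecker power of $I_4-\frac12J_4$. Then $H^2=I_p$, and the entries of $H$ are $\pm2^{-s}$. For $1\le\alpha\le n$, let $O_\alpha$ be the $n$-fold Kronecker product with $H$ in position $\alpha$ and $I_p$ elsewhere. Then $O_\alpha^2=I$, and for $\alpha\ne\alpha'$ the entries of $O_\alpha O_{\alpha'}$ have modulus at most $1/p$.

Let $E$ be the block matrix with blocks $E_{\alpha\alpha'}=e_\alpha O_\alpha O_{\alpha'}$. Since $\sum_\alpha e_\alpha=0$, we have $E^2=0$. Let $C$ be the $(p+1)\times(p+1)$ matrix with diagonal entries $1$ and all other entries $-1/p$. Its row and column sums vanish. With $N=np^n(p+1)$, define
\[
X=W\otimes J_{p^n}\otimes J_{p+1},\qquad Y=E\otimes C,\qquad A=X+Y-I_N .
\]
Each agent inherits the faction of its first index $\alpha$, so (ii) still holds.

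The diagonal entries of $A$ are $W_{\alpha\alpha}+e_\alpha-1=0$. The off-diagonal entries of $Y$ have modulus at most $\max_\alpha|e_\alpha|/p$, so $0<a_{ij}<2X_{ij}$ for $i\ne j$. The row and column sums of $X$ equal $N$ and those of $Y$ vanish. Hence $A$ is a network with all degrees equal to $N-1$.

Next, $XY=YX=0$ and $Y^2=0$. So $X+Y$ has the same eigenvalues as $X$, namely $N,0,\dots,0$. This proves (i). The leak of $A$ is at most $4\delta N/(N-1)\le\delta_0$, which proves (iii).

\subsubsection*{\bit{The unweighted version}}

The entries of $A$ are rational, so a positive multiple $A'$ of $A$ is the adjacency matrix of a loopless directed multigraph. We pass to its line digraph. The new agents are the arcs, and an arc with head $j$ assigns weight $1$ to every arc with tail $j$. This is an unweighted network with equal degrees.

If $B_h$ and $B_t$ are the arc--head and arc--tail incidence matrices, the new adjacency matrix is $B_hB_t^T$, while $A'=B_t^TB_h$. So the two have the same nonzero eigenvalues. Placing each arc in the faction of its head preserves both the leak and the relative sizes of the factions. This completes the proof of Theorem~\ref{thm:spectrum}. \oprocend

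\section{Analysis of unweighted networks of given size}\label{sec:size}

With arbitrary weights the number of agents gives no control of the window, since two groups can be joined by an arbitrarily weak link. We therefore consider the set $\mc U_N$ of unweighted networks on $N$ agents, directed or not.

\begin{theorem}[\bit{Worst-case windows}]\label{thm:size}
For every fixed sigmoid, as $N\to\infty$,
\begin{enumerate}
\item $\displaystyle\min_{A\in\mc U_N}u_1(A)=1+\frac{54+o(1)}{N^3}$;
\item $\displaystyle\min_{A\in\mc U_N}u_2(A)=1+\frac{81+o(1)}{N^3}$.
\end{enumerate}
Both values are attained asymptotically by the undirected barbell made of two cliques of $\lfloor N/3\rfloor$ agents joined by a path.
\end{theorem}

The ratio $3/2$ between the constants is familiar from two identical coupled bistable units~\cite{BFG}. There the antisymmetric equilibrium is born as a saddle and becomes stable only at a second bifurcation. The main work is to show that no network with the same connectivity, however asymmetric, can stabilize disagreement sooner. We do this in \S\ref{sec:stable}. We bound the connectivity and deduce the lower bounds in \S\ref{sec:conn}, and we treat the barbell in \S\ref{sec:barbell}.

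\subsection{A necessary condition for stable disagreement}\label{sec:stable}

Let $\xi=1/S'$. For a given $u>1$ we use the condition
\begin{equation}\label{eq:H}
\xi''>0\ \text{ and }\ \xi'/\xi''\text{ is strictly increasing on }[0,y(u)].
\end{equation}
Every sigmoid satisfies~\eqref{eq:H} for $u$ close to $1$, because $\xi''(0)=6\kappa$ and $(\xi'/\xi'')'(0)=1$. For $S=\tanh$ and $S=\arctan$ it holds for all $u$; the ratio $\xi'/\xi''$ is then $\frac12\tanh2z$ and $z$, respectively.

\begin{proposition}[\bit{Stable disagreement}]\label{prop:stable}
Let $u>1$, and let $\bs x$ be an equilibrium of~\eqref{eq:dyn}, on any network, that is not a consensus. Then:
\begin{enumerate}
\item $u\lambda>1$;
\item if $\bs x$ is weakly stable and~\eqref{eq:H} holds, then $uS'(y(u\lambda))\le1$.
\end{enumerate}
\end{proposition}

For undirected networks, (i) is the condition of~\cite{FA}. Statement (ii) cannot be improved for any $\lambda\in(0,1)$.

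\begin{example}
Give the edges $12$ and $34$ of an undirected four-cycle weight $(1+\lambda)/2$, and the edges $23$ and $41$ weight $(1-\lambda)/2$. Then $D=I$, and $A$ has eigenvalues $\pm1,\pm\lambda$. For $u\lambda>1$ the state $y(u\lambda)(1,1,-1,-1)^T$ is an equilibrium with Jacobian $-I+uS'(y(u\lambda))A$. It is weakly stable exactly when the inequality in \emph{(ii)} holds. \oprocend
\end{example}

To prove the proposition we regress the opinions on their saturated values. We then compare the distribution of the saturated values with a two-point distribution. The comparison uses the tangent-majorant method from the theory of Chebyshev systems~\cite{KS}.

\subsubsection*{\bit{Regression}}

Let $\bs m=S(\bs x)$, so that $\bs x=uP\bs m$. Put $c=\avg{\bs m}$. Replacing $\bs x$ by $-\bs x$ if necessary, assume $c\ge0$. Define
\[
\beta=\frac{{\rm Cov}(\bs m,\bs x)}{{\rm Var}(\bs m)},\qquad h=\avg{\bs x}-\beta c=(u-\beta)c .
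\]
Whenever $x_i\ne x_j$ we have $(m_i-m_j)(x_i-x_j)>(m_i-m_j)^2$, so $\beta>1$. By~\eqref{eq:gamma}, $\beta\le u\lambda<u$. This proves (i) and shows that $h\ge0$.

Let $g=S^{-1}$ and $R(s)=g(s)-\beta s-h$. By the choice of $\beta$ and $h$,
\begin{equation}\label{eq:orth}
\avg{K(\bs m)R(\bs m)}=0\quad\text{for every affine function }K .
\end{equation}
Let $s_c>0$ solve $g'(s_c)=\beta$. The function $R$ decreases on $[-s_c,s_c]$ and increases on either side of this interval. It tends to $\pm\infty$ at the ends of the range of $S$, and $R(0)\le0$. So it has a unique positive zero $s_+$, and $s_+>s_c$.

If $R(-s_c)<0$, then $(s-s_+)R(s)>0$ for all $s\ne s_+$. By~\eqref{eq:orth}, $\bs m$ would then be constant. Hence $R(-s_c)\ge0$, and the zeros of $R$ are
\[
s_-\le s_0<s_+,\qquad\text{with }s_-\le-s_c\le s_0\le0 .
\]
Let $\sigma$ be the inverse of $s\mapsto g(s)-\beta s$ on $s\ge s_c$. By oddness,
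\begin{equation}\label{eq:roots}
s_+=\sigma(h),\qquad s_-=-\sigma(-h),\qquad\text{and so }|s_-|\le s_+ .
\end{equation}

Put $\bar s=S(y(u))$ and $\mc I=[-\bar s,\bar s]$. Since $\max|x_i|\le uS(\max|x_i|)$, all $m_i$ lie in $\mc I$. Since $R(\bar s)=(u-\beta)(\bar s-c)>0$, we have $s_+<\bar s$, so all zeros of $R$ lie in the interior of $\mc I$. From now on all functions are restricted to $\mc I$.

\subsubsection*{\bit{Comparison with two factions}}

Assume the hypotheses of (ii), and let $\ell=\log g'$. Inequality~\eqref{eq:FK} reads $\log u\le\avg{\ell(\bs m)}$. At $s=S(z)$ we have
\[
g'=\xi(z),\qquad \ell'=\xi'(z),\qquad g''=\xi(z)\xi'(z),\qquad \ell''=\xi(z)\xi''(z).
\]
By~\eqref{eq:H}, the even function $\ell$ has $\ell''>0$, and the odd function $g''/\ell''$ is strictly increasing.

Let $\Lambda$ be the affine function that agrees with $\ell$ at $s_-$ and $s_+$. It is nondecreasing by~\eqref{eq:roots}. We claim that $f=\ell-\Lambda$ satisfies $\avg{f(\bs m)}\le0$, and therefore
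\begin{equation}\label{eq:chord}
\log u\le\avg{\ell(\bs m)}\le\Lambda(c).
\end{equation}

Suppose first that $s_-=s_0$. Then $(s-s_+)R(s)\ge0$, with equality only at $s_\pm$. By~\eqref{eq:orth}, every $m_i$ equals $s_-$ or $s_+$, and $f$ vanishes at both points.

Now suppose that $s_-<s_0$. Then $R'(s_\pm)>0$, and strict convexity gives $f'(s_-)<0<f'(s_+)$. Put
\[
k_\pm=f'(s_\pm)/R'(s_\pm),\qquad G_\pm=k_\pm R-f,
\]
so that $k_-<0<k_+$. We have $G_+(s_-)=G_+(s_+)=G_+'(s_+)=0$. By Rolle's theorem, $G_+'$ also vanishes at some $t\in(s_-,s_+)$. Moreover
\[
G_+''=\ell''\,\big(k_+g''/\ell''-1\big)
\]
has at most one zero, where it passes from negative to positive. So $G_+'$ is positive before $t$, negative on $(t,s_+)$, and positive after $s_+$. It follows that $G_+(s)\ge0$ for $s\ge s_-$.

In the same way, $G_-''$ passes from positive to negative. So $G_-'$ is negative before $s_-$, positive up to a point of $(s_-,s_+)$, and negative afterwards. Since $G_-(s_\pm)=0$, we get $G_-(s)\ge0$ for $s\le s_+$.

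Let $K$ be the increasing affine function with $K(s_\pm)=k_\pm$. For $s>s_0$, both $K-k_+$ and $R$ have the sign of $s-s_+$, so $KR\ge k_+R\ge f$. For $s<s_0$, both $K-k_-$ and $R$ have the sign of $s-s_-$, so $KR\ge k_-R\ge f$. Thus $f\le KR$ on $\mc I$, and the claim follows from~\eqref{eq:orth}.

\subsubsection*{\bit{Equal factions are extremal}}

Let $\phi(t)=\ell(\sigma(t))$ for $|t|\le h$. We first show that $\phi$ is concave. For $s>s_c$, monotonicity of $g''/\ell''$ gives
\[
g'(s)-\beta=\int_{s_c}^sg''\le\frac{g''(s)}{\ell''(s)}\int_{s_c}^s\ell''\le\frac{g''(s)\ell'(s)}{\ell''(s)} .
\]
Hence $\ell'/(g'-\beta)$ is nonincreasing for $s>s_c$. Its value at $\sigma(t)$ is $\phi'(t)$, so $\phi$ is concave. The function $w\mapsto1/(e^w-\beta)$ is convex and decreasing where $e^w>\beta$. Therefore $\sigma'=1/(e^\phi-\beta)$ is convex on $(-h,h)$.

Suppose that $u>g'(\sigma(0))$, that is, $\log u>\phi(0)$. By convexity of $\sigma'$ and~\eqref{eq:roots},
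\[
c=\frac h{u-\beta}\le h\,\sigma'(0)\le\frac12\int_{-h}^h\sigma'=\frac{s_++s_-}2 .
\]
Since $\Lambda$ is nondecreasing, \eqref{eq:chord} gives
\[
\log u\le\Lambda\Big(\frac{s_++s_-}2\Big)=\frac{\phi(h)+\phi(-h)}2\le\phi(0),
\]
a contradiction. So $u\le g'(\sigma(0))=\xi(y(\beta))\le\xi(y(u\lambda))$. This proves Proposition~\ref{prop:stable}. \oprocend

\subsection{The lower bounds}\label{sec:conn}

The next statement extends the bound of~\cite{ACTT} from undirected to balanced directed graphs. Our proof is by compactness.

\begin{proposition}[\bit{Least connectivity}]\label{prop:54}
Uniformly over $A\in\mc U_N$, we have $\gamma\ge(54-o(1))/N^3$.
\end{proposition}

\noindent{\bf Proof.}
Take a sequence of unweighted networks with $N\to\infty$ and $N^3\gamma\to\Gamma<\infty$. We must show that $\Gamma\ge54$. Choose a minimizer in~\eqref{eq:gamma}, and relabel and normalize it so that $0=f_1\le\dots\le f_N=1$. Put
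\[
\mc V=\min_t\sum_id_i(f_i-t)^2\le N^2/4,\qquad \mc E=\bs f^TL\bs f=\gamma\mc V .
\]
Then $N\mc E$ is bounded.

For each $l<N$, at least one arc leaves $\{1,\dots,l\}$ and at least one enters it. Also $(f_j-f_i)^2\ge\sum_{i\le l<j}(f_{l+1}-f_l)^2$ for $i<j$. Hence $\mc E\ge\sum_l(f_{l+1}-f_l)^2$.

Let $\varphi_N:[0,1]\to[0,1]$ interpolate $f_1,\dots,f_N$ linearly at equally spaced points. Then $\int(\varphi_N')^2\le N\mc E$. Along a subsequence, $\varphi_N$ converges uniformly, and weakly in $H^1$, to a nondecreasing $\varphi$ with $\varphi(0)=0$ and $\varphi(1)=1$. The empirical measures $N^{-1}\sum_i\delta_{f_i}$ then converge weakly to the image $\mu$ of Lebesgue measure under $\varphi$.

Let $t_j$ be the atoms of $\mu$, with masses $\mu_j$ and total mass $M$. The function $\varphi$ is constant on intervals of total length $M$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:energy}
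1=\Big(\int\varphi'\Big)^2\le(1-M)\int(\varphi')^2\le(1-M)\liminf N\mc E .
\end{equation}

Every arc $(i,j)$ has $|f_i-f_j|\le\sqrt{2\mc E}\to0$. So for fixed $\eta>0$ and large $N$, the degree $d_i$ is at most the number of $j$ with $|f_i-f_j|\le\eta$. For each fixed $t$, the portmanteau theorem gives
\[
\limsup\frac{\mc V}{N^2}\le\iint_{|z-z'|\le\eta}(z-t)^2\,d\mu(z)\,d\mu(z').
\]
As $\eta\downarrow0$, the right side tends to $\sum_j\mu_j^2(t_j-t)^2$.

If $M=0$ this sum is zero. Otherwise take $t=\sum_j\mu_jt_j/M$. A probability distribution on $[0,1]$ has mean absolute deviation at most $1/2$, so $\sum_j\mu_j|t_j-t|\le M/2$. The atoms on the two sides of $t$ contribute equally to this sum, so each side contributes at most $M/4$. Hence $\sum_j\mu_j^2(t_j-t)^2\le2(M/4)^2$.

In both cases $\limsup\mc V/N^2\le M^2/8$. Since $N\mc E=N^3\gamma\cdot\mc V/N^2$, inequality~\eqref{eq:energy} yields $1\le\Gamma M^2(1-M)/8\le\Gamma/54$. \oprocend

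\medskip
We now deduce the lower bounds in Theorem~\ref{thm:size}. Write $u=1+\eps$. If (P1) fails at $u$, then Proposition~\ref{prop:stable}(i) gives $\eps>\gamma$. So $u_1(A)-1\ge\gamma$.

For (P2), the expansion $S(z)=z-\kappa z^3+O(z^5)$ gives $\kappa y(\beta)^2\sim\beta-1$ as $\beta\downarrow1$. Thus $\xi(y(\beta))-1\sim3(\beta-1)$. Given $\delta>0$, choose $\eps_0>0$ so that~\eqref{eq:H} holds for $u\le1+\eps_0$, and
\[
\xi(y(\beta))-1\le(3+\delta)(\beta-1)\qquad\text{for }1<\beta\le1+\eps_0 .
\]
This choice does not depend on the network. Suppose (P2) fails with $\eps\le\eps_0$. By \S\ref{sec:review} and Proposition~\ref{prop:stable},
\[
\eps\le\xi(y(u\lambda))-1\le(3+\delta)(u\lambda-1)\le(3+\delta)(\eps-\gamma).
\]
Consequently every network satisfies
\[
u_2(A)-1\ge\min\Big\{\eps_0,\ \frac{3+\delta}{2+\delta}\,\gamma\Big\}.
\]
Since $\delta$ is arbitrary, Proposition~\ref{prop:54} gives the lower bounds with constants $54$ and $\frac32\cdot54=81$.

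\subsection{The upper bounds}\label{sec:barbell}

Let $n=\lfloor N/3\rfloor$ and $k=N-2n+1$, so that $k/n\to1$. The barbell consists of two cliques $B_+$ and $B_-$ of size $n$ and a path $v_0,\dots,v_k$, with $v_0\in B_+$ and $v_k\in B_-$. Let $i\mapsto i'$ be a reflection of the graph that exchanges the cliques. The vector field $\bs F$ commutes with the map $(x_i)\mapsto(-x_{i'})$.

Fix $K>0$ and let $u=1+\eps$ with $\eps=K/n^3\sim27K/N^3$. It suffices to show that, for large $N$, (P1) fails if $K>2$ and (P2) fails if $K>3$.

\subsubsection*{\bit{A fourth equilibrium for $K>2$}}

Since $A$ is symmetric, Hopfield's function~\cite{Hopfield}
\[
V(\bs x)=\sum_id_i\int_0^{x_i}zS'(z)\,dz-\frac u2S(\bs x)^TA\,S(\bs x)
\]
satisfies $\dot V=-\sum_iS'(x_i)\dot x_i^2$. Let $\bs f$ equal $\pm1$ on $B_\pm$ and be linear along the path. As $t\to0$,
\[
\frac{2V(t\bs f)}{t^2}\to u\,\bs f^TL\bs f-\eps\,\bs f^TD\bs f=\frac{4-2K+o(1)}n .
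\]
So for large $N$ there is a small $t$ with $V(t\bs f)<0=V(\bs0)$. The trajectory from $t\bs f$ stays in the subspace $\{x_{i'}=-x_i\}$. By LaSalle's principle it accumulates at a nonzero equilibrium in this subspace. That equilibrium is not a consensus.

\subsubsection*{\bit{A trapping region for $K>3$}}

We construct an invariant box on which the two cliques disagree. This is a discrete counterpart of Matano's stable patterns on dumbbell domains~\cite{Matano}.

Use the increasing change of coordinates $S(x_i)=\sqrt{\eps/\kappa}\;w_i$. Since $S^{-1}(s)=s+\kappa s^3+O(s^5)$,
\begin{equation}\label{eq:scaled}
\Phi_i(\bs w):=\frac{F_i(\bs x)}{u\sqrt{\eps/\kappa}}=\sum_ja_{ij}(w_j-w_i)+\eps d_i\big(w_i-w_i^3+O(\eps)\big),
\end{equation}
uniformly for $\bs w\in[-1,1]^N$.

Let $\chi(w)=K(w-w^3)$ and $w_*=\sqrt{1-2/K}$. Then $\chi(w_*)=2w_*$ and $\chi'(w_*)=6-2K<0$. So we can fix $a=w_*-t$ and $b=w_*+t$ with $0<a<b<1$, and constants $\theta_\pm$, such that
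\begin{equation}\label{eq:chain}
\chi(a)>\theta_+>2w_*>\theta_->\chi(b).
\end{equation}
Define $\underline{\bs w}$ to equal $a$ on $B_+\setminus\{v_0\}$ and $-b$ on $B_-\setminus\{v_k\}$. On the path put
\[
\underline w_{v_j}=\Big(1-\frac jk\Big)\Big(a-\frac{\theta_+}{n^2}\Big)+\frac jk\Big(-b+\frac{\theta_-}{n^2}\Big)-\eps j(k-j),\qquad0\le j\le k .
\]
For large $N$ all entries lie in $[-1,1]$. Substituting in~\eqref{eq:scaled} and using $a+b=2w_*$, we find
\[
\Phi_i(\underline{\bs w})=
\begin{cases}
(\chi(a)-\theta_++o(1))/n^2,&i\in B_+\setminus\{v_0\},\\
(\theta_+-2w_*+o(1))/n,&i=v_0,\\
2\eps\,(1+\underline w_i-\underline w_i^3+o(1)),&i=v_1,\dots,v_{k-1},\\
(2w_*-\theta_-+o(1))/n,&i=v_k,\\
(\theta_--\chi(b)+o(1))/n^2,&i\in B_-\setminus\{v_k\},
\end{cases}
\]
with errors uniform in $i$. For large $N$ all these values are positive, by~\eqref{eq:chain} and because $|w-w^3|<1/2$ on $[-1,1]$.

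Set $\overline w_i=-\underline w_{i'}$. By symmetry, $\Phi_i(\overline{\bs w})<0$ for all $i$. Moreover $\overline w_i-\underline w_i=b-a+o(1)>0$, uniformly in $i$. So the box between $\underline{\bs w}$ and $\overline{\bs w}$ is forward invariant and has positive volume. On this box $w_i\ge a$ for $i\in B_+\setminus\{v_0\}$, and $w_i\le-a$ for $i\in B_-\setminus\{v_k\}$. No trajectory in it converges to a consensus, so (P2) fails. This completes the proof of Theorem~\ref{thm:size}. \oprocend

\section{Conclusions and perspectives}\label{sec:conclusions}

We have quantified the restriction to small $u-1$ in the unanimity theorem of~\cite{FSL}. Over unweighted balanced networks of $N$ agents, the best uniform window has width $(81+o(1))/N^3$. For a given directed network, a window is guaranteed by the connectivity of its symmetrization. The gap in its own spectrum guarantees none, even when that spectrum is the one of a complete graph.

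Several questions remain. The networks of Theorem~\ref{thm:spectrum} are very large, and we do not know how many agents are needed for a given $\eps$. The barbell has very unequal degrees, and we have not determined the worst-case window for regular networks. Finally, our results concern agents without preferences. It would be useful to know how much the external stimuli of the informed model in~\cite{FSL} can lower the effort at which factions become stable.

\end{document}
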